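# SMALL MATRIX MODELS FOR THE SPECTRA OF TWO POOLED COVARIANCE MATRICES AND A STABLE FORM OF THE HELTON–VINNIKOV THEOREM

Claude

*Autonomous unpublished manuscript*

We ask how many variables are needed to reproduce the spectra of all weighted sums $x_1\Sigma_1+x_2\Sigma_2$ of two covariance matrices. Serdobolskii [1, Chapter III] showed that the limit spectral functions of a pooled sample covariance matrix depend on the two populations only through the limit of $n^{-1}\ln\det(x_0I+x_1\Sigma_1+x_2\Sigma_2)$, that is, through these spectra. For one population, a model with $m$ variables is obtained by keeping $m$ quantiles of the spectrum. This construction has no counterpart when $\Sigma_1$ and $\Sigma_2$ do not commute.

We prove that two populations can nevertheless be compressed almost as well as one. Let $0\le\Sigma_1,\Sigma_2\le I$ be of any order $n$. For each $m$ there is a single pair of covariance matrices of order $m$ that reproduces the eigenvalue distributions of all sums with $x_1^2+x_2^2=1$. The error in the Wasserstein distance $W_p$ is $O(m^{-1/p})$ for $1<p<\infty$, uniformly in $n$ and in the weights, and this order is exact. For $p=1$ the worst error lies between constant multiples of $1/m$ and $\ln^2(em)/m$; we do not know whether the logarithms can be removed. This is Theorem 3. Theorem 4 applies it to pooled sample covariance matrices of normal populations.

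The proof rests on a stable form of the Helton–Vinnikov theorem, formerly the Lax conjecture [2, 3]. That theorem represents a ternary form with real roots as the determinant of a symmetric pencil. Theorem 1 shows that for an *arbitrary* monic ternary form, the $L^p$ distance of its roots from the eigenvalues of a symmetric pencil is controlled by the imaginary parts of the roots. For $1<p<\infty$ the constant does not depend on the degree.

The closest earlier results are the following. The spectra of the three matrices $\Sigma_1$, $\Sigma_2$, $\Sigma_1+\Sigma_2$ are governed by Horn's inequalities, which hold also in finite von Neumann algebras [4]. Heinävaara [5] encoded the spectra of a whole pencil by a measure on the plane, and a related positivity theorem for operators is proved in [6]. Pascoe and Woerdeman [7] raised the question of approximating operator determinants by matrix determinants. For general mixed moments of several matrices there is no computable bound on the order of a model [8]. We know of no earlier bound, free of $n$, for all the spectra of a pencil.

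Two devices below are borrowed. Conjugating a companion matrix by a spectral factor is used for real-rooted forms in [9]. Approximating a plurisubharmonic function by logarithms of holomorphic functions through $L^2$ estimates is the method of Hörmander, Bombieri and Demailly; see [10, 11].

## Problem Setting

Let $\Sigma_1,\Sigma_2$ be real symmetric matrices of order $n$ with $0\le\Sigma_\nu\le I$, $\nu=1,2$. Put

$$\Sigma(\theta)=\Sigma_1\cos\theta+\Sigma_2\sin\theta,\qquad \varphi_\Sigma(x)=n^{-1}\ln\det(I+x_1\Sigma_1+x_2\Sigma_2),\quad x_1,x_2\ge0 .$$

The same notation is used for other pairs, with $n$ replaced by their order. The eigenvalues of a Hermitian matrix $X$ are $\ell_1(X)\le\ell_2(X)\le\dots$. Its Schatten norms, not normalized, are $\|X\|_p$, and $\|X\|=\|X\|_\infty$.

Let $\ell_\mu(u)$, $0<u<1$, be the quantile function of a probability measure $\mu$. Define

$$W_p^p(\mu,\mu')=\int_0^1|\ell_\mu-\ell_{\mu'}|^p\,du,\qquad D_\delta(\mu,\mu')=\int_0^1\big(|\ell_\mu-\ell_{\mu'}|-\delta\big)_+\,du .$$

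A matrix used as an argument stands for its normalized eigenvalue distribution. Thus $D_\delta$ is the mean displacement of eigenvalues in excess of $\delta$, and $D_0=W_1$. We have

$$D_{\delta+\delta'}(\mu,\mu'')\le D_\delta(\mu,\mu')+D_{\delta'}(\mu',\mu''),\tag{1}$$

$$r^p=p(p-1)\int_0^\infty\delta^{p-2}(r-\delta)_+\,d\delta,\qquad r\ge0,\ p>1.\tag{2}$$

Denote $L(\delta)=\ln(e/\delta)$ for $0<\delta\le1$. The letter $c$ denotes absolute constants that may change from line to line, and $c_p$ depends only on $p$.

We use five known results.

**K1** (Weyl, Lidskii, Mirsky; see [12]). For Hermitian $X,X'$ of the same order and $1\le p\le\infty$, the $\ell^p$ norm of the vector $(\ell_j(X)-\ell_j(X'))_j$ is at most $\|X-X'\|_p$.

**K2** [2, 3]. Let $q$ be a real form of degree $m$ in three variables with $q(1,0,0)=1$. Suppose that $q(\cdot,x_1,x_2)$ has only real roots for all real $x_1,x_2$. Then $q=\det(x_0I+x_1A_1+x_2A_2)$ with real symmetric $A_1,A_2$ of order $m$.

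**K3** (spectral factorization [13]). A smooth positive definite matrix function on the unit circle equals $g^*g$, where $g$ and $g^{-1}$ have Taylor series that converge absolutely in the closed unit disc.

**K4** (M. Riesz theorem for matrices [14, Section 8]). Let $\mathcal C$ multiply the $k$th Fourier coefficient of a $2\pi$-periodic matrix function by $-i\,\mathrm{sgn}\,k$. Its kernel is $(2\pi)^{-1}\cot(s/2)$. For matrices of any order and $1<p<\infty$,

$$\int_0^{2\pi}\|\mathcal CY\|_p^p\,d\theta\le K_p^p\int_0^{2\pi}\|Y\|_p^p\,d\theta,\qquad K_2=1,\quad K_p\le\frac{cp^2}{p-1}.$$

**K5** (Hörmander [10, Theorem 4.4.2]). Let $U$ be plurisubharmonic on $\mathbb C^2$, and let $\gamma$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\gamma|^2e^{-U}<\infty$. Then the equation $\bar\partial f=\gamma$ has a solution with

$$\int|f|^2e^{-U}(1+|w|^2)^{-2}\le\int|\gamma|^2e^{-U}.$$

## Symmetric Pencils for Forms with Complex Roots

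Let $q$ be a complex form of degree $m$ in three variables with $q(1,0,0)=1$. We define its roots by

$$q(z,-\cos\theta,-\sin\theta)=\prod_{j=1}^m\big(z-z_j(\theta)\big)$$

and enumerate them by increasing real part. For a pair $A_1,A_2$ of symmetric matrices of order $m$, put

$$d_p^p(\theta)=\sum_j|\ell_j(A(\theta))-\mathrm{Re}\,z_j(\theta)|^p,\qquad b_p^p(\theta)=\sum_j|\mathrm{Im}\,z_j(\theta)|^p .$$

**THEOREM 1.** *For every such form there exist real symmetric matrices $A_1,A_2$ of order $m$ such that, for all $1<p<\infty$:*

$1^o$ $\displaystyle\max_\theta\|A(\theta)\|\le2\max_{j,\theta}|z_j(\theta)|$;

$2^o$ $\displaystyle\int_0^{2\pi}d_p^p\,d\theta\le K_p^p\int_0^{2\pi}b_p^p\,d\theta$;

$3^o$ $\displaystyle\Big(\frac1\delta\int_Jd_p^p\,d\theta\Big)^{1/p}\le\big(3K_p+cL(\delta)\big)\max_\theta b_p(\theta)$ *for every interval $J$ of length $\delta\le1$.*

*Proof.* Put

$$P(t,w)=q\Big(t,-\frac{w+1}2,-\frac{w-1}{2i}\Big).$$

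By homogeneity,

$$P(t,e^{2i\theta})=\prod_j\big(t-e^{i\theta}z_j(\theta)\big).\tag{3}$$

We prove the three statements for every polynomial $P(t,w)$ that is monic of degree $m$ in $t$, with the $z_j(\theta)$ defined by (3).

Suppose first that the roots of $P(\cdot,w)$ are simple whenever $|w|=1$. Let $\Gamma(w)$ be the companion matrix of $P(\cdot,w)$. It is a polynomial in $w$. For $|w|=1$, let $\Pi_j(w)$ be its spectral projectors, and put

$$M(w)=\sum_j\Pi_j^*\Pi_j .$$

This function does not depend on the enumeration and is smooth. It is positive definite because $\sum_j\Pi_j=I$. Write $M=g^*g$ by K3. The matrix $M\Pi_j=\Pi_j^*\Pi_j$ is Hermitian, and hence so is

$$g\Pi_jg^{-1}=(g^{-1})^*M\Pi_j\,g^{-1}.$$

Therefore $T(w)=g\Gamma g^{-1}$ is holomorphic in the disc and *normal* on the circle.

Write

$$e^{-i\theta}T(e^{2i\theta})=X(\theta)+iY(\theta)$$

with Hermitian $X$ and $Y$. By normality and (3), the eigenvalues of $X(\theta)$ are $\mathrm{Re}\,z_j(\theta)$, and those of $Y(\theta)$ are $\mathrm{Im}\,z_j(\theta)$. In particular, $\|Y(\theta)\|_p=b_p(\theta)$.

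Define the Hermitian pencil

$$H(\theta)=T(0)e^{-i\theta}+T(0)^*e^{i\theta}=H_1\cos\theta+H_2\sin\theta .$$

Applying K2 to $\det(x_0I+x_1H_1+x_2H_2)$, we obtain real symmetric $A_1,A_2$ such that $A(\theta)$ and $H(\theta)$ have the same eigenvalues. Since $\|T(0)\|\le\max_{|w|=1}\|T(w)\|=\max|z_j(\theta)|$, statement 1 follows.

The only term of non-positive frequency in $X+iY$ is $T(0)e^{-i\theta}$. So $(X-H)+iY$ has positive frequencies only, which gives $H-X=\mathcal CY$. By K1,

$$d_p(\theta)\le\|\mathcal CY(\theta)\|_p .$$

Statement 2 now follows from K4.

For statement 3, write $Y=Y'+Y''$, where $Y'$ is the restriction of $Y$ to the arc of length $3\delta$ concentric with $J$. By K4,

$$\int_J\|\mathcal CY'\|_p^p\,d\theta\le3\delta K_p^p\max b_p^p .$$

For $\theta\in J$ we also have

$$\|\mathcal CY''(\theta)\|_p\le\frac{\max b_p}{2\pi}\int_{\delta\le|s|\le\pi}|\cot(s/2)|\,ds\le cL(\delta)\max b_p .$$

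Together these give statement 3.

Now let $P$ be arbitrary. Its values at the points where $|w|=1$ and $\partial_tP=0$ form a semialgebraic subset of $\mathbb C$ of dimension at most one. Hence there are complex $\varepsilon\to0$ for which $P-\varepsilon$ has simple roots whenever $|w|=1$. These roots converge uniformly, as unordered $m$-tuples, to the roots of $P$. The corresponding pairs $A_1,A_2$ are bounded by statement 1. Any limit point of these pairs satisfies all three statements. □

For $p=2$, statement 2 gives

$$\int_0^{2\pi}\sum_j|\ell_j(A(\theta))-z_j(\theta)|^2\,d\theta\le2\int_0^{2\pi}\sum_j|\mathrm{Im}\,z_j(\theta)|^2\,d\theta .$$

For every symmetric pencil, the left hand side is at least half of the right hand side. Thus the imaginary parts determine the mean square distance from $q$ to the symmetric pencils within a factor of 2.

## Polynomial Substitutes for a Fractional Power of the Determinant

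An ideal model of order $m$ would have the determinant $\det(x_0I+x_1\Sigma_1+x_2\Sigma_2)^{m/n}$, which in general is not a polynomial. We replace it by a form whose roots may be complex.

**THEOREM 2.** *There is an absolute constant $R$ with the following property. For all $0\le\Sigma_1,\Sigma_2\le I$ and $m\ge1$ there is a form $q$ of degree $m$, with $q(1,0,0)=1$, such that for all $\theta$ and $0<\delta\le1$:*

$1^o$ $|z_j(\theta)|\le R$, $j=1,\dots,m$;

$2^o$ $\sum_j\big(|\mathrm{Im}\,z_j(\theta)|-\delta\big)_+\le cL(\delta)$;

$3^o$ $D_\delta(\rho_\theta,\Sigma(\theta))\le cL^2(\delta)/m$, *where $\rho_\theta$ is the empirical distribution of the numbers $\mathrm{Re}\,z_j(\theta)$.*

*Proof.* We first construct $q$. For $w\in\mathbb C^2$, put

$$v(w)=n^{-1}\ln|\det(I+w_1\Sigma_1+w_2\Sigma_2)|.$$

This function is plurisubharmonic, and it is pluriharmonic where the matrix is invertible. Since $\|w_1\Sigma_1+w_2\Sigma_2\|\le\sqrt2\,|w|$, we have $e^{2v}\le3(1+|w|^2)$. In the ball $|w|<1/2$ we have $v=\mathrm{Re}\,\psi$, where $\psi$ is holomorphic and $\psi(0)=0$.

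Fix a smooth function $\chi$ equal to 1 for $|w|\le1/8$ and to 0 for $|w|\ge1/4$. Apply K5 with

$$U=2(m-1)v+4\ln|w|,\qquad\gamma=e^{(m-1)\psi}\,\bar\partial\chi .$$

Here $|\gamma|^2e^{-U}=|\bar\partial\chi|^2|w|^{-4}$, so its integral is an absolute constant.

If $f$ is the solution, then $Q=\chi e^{(m-1)\psi}-f$ is entire. The function $|w|^{-4}$ is not integrable at the origin, so $f(0)=0$. We obtain

$$Q(0)=1,\qquad\int|Q|^2e^{-2(m-1)v}(1+|w|^2)^{-4}\le c.\tag{4}$$

In particular, $\int|Q|^2(1+|w|^2)^{-m-3}<\infty$. The homogeneous parts of $Q$ are orthogonal for this weight, and a nonzero part of degree greater than $m$ has infinite norm. Hence $Q$ is a polynomial of degree at most $m$. Put

$$q(x_0,x_1,x_2)=x_0^m\,Q(x_1/x_0,x_2/x_0).$$

Fix $\theta$ and write $z_j=\xi_j+i\eta_j$. Let $\mu$ be the eigenvalue distribution of $\Sigma(\theta)$. Let $\kappa$ be the sum of $(m-1)\mu$ and a unit mass at zero. For $w=-(\cos\theta,\sin\theta)/z$ we have

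$$G(z):=\sum_j\ln|z-z_j|-\int\ln|z-s|\,\kappa(ds)=\ln|Q(w)|-(m-1)v(w).$$

We claim that, for an absolute constant $R\ge4$,

$$|G(z)|\le1\quad\text{for }|z|\ge R,\qquad G(x+iy)\le cL(|y|)\quad\text{for }0<|y|\le1.\tag{5}$$

By (4), the holomorphic function $Qe^{-(m-1)\psi}$ equals 1 at the origin and has $L^2$ norm at most $c$ in the ball $|w|<1/2$. It therefore differs from 1 by at most $1/2$ in a fixed smaller ball. This proves the first inequality.

For the second we may assume $|z|\le R$. Then $|w|\le1/|y|$, and the inverse of $I+w_1\Sigma_1+w_2\Sigma_2$ has norm at most $R/|y|$. So $v$ is pluriharmonic in the ball of radius $|y|/(2R)$ about $w$, and $|Q|^2e^{-2(m-1)v}$ is subharmonic there. The mean value inequality and (4) give $e^{2G(z)}\le c|y|^{-12}$. This proves (5).

Since $G$ is finite for $|z|\ge R$, statement 1 follows.

Further, $G$ is harmonic for $|z|>R$ and vanishes at infinity. By (5),

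$$G(z)=\mathrm{Re}\sum_{k\ge1}a_kz^{-k},\qquad|a_k|\le2R^k,\qquad a_1=\int s\,\kappa(ds)-\sum_jz_j .$$

Consequently $|\sum_j\eta_j|\le2R$. Also $|G(x+iy)+G(-x+iy)|\le cx^{-2}$ for $x\ge2R$ and $|y|\le1$.

For real $\alpha,\beta$ one has

$$\lim_{r\to\infty}\int_{-r}^r\big(\ln|x-\alpha+i\beta|-\ln|x|\big)\,dx=\pi|\beta| .$$

Applying this to each term of $G$, we find that for $0<|y|\le1$

$$\Big|\int_{-2R}^{2R}G(x+iy)\,dx-\pi\sum_j\big(|y-\eta_j|-|y|\big)\Big|\le c.\tag{6}$$

We add these relations for $y=\delta$ and $y=-\delta$ and use (5). Since $|\delta-\eta|+|\delta+\eta|-2\delta=2(|\eta|-\delta)_+$, statement 2 follows.

The sum in (6) is at least $-|\sum_j\eta_j|\ge-2R$. Writing $|G|=2G_+-G$, we also obtain

$$\int_{-2R}^{2R}|G(x+iy)|\,dx\le cL(|y|),\qquad0<|y|\le1.\tag{7}$$

It remains to prove statement 3. The signed measure $\sigma=m\rho_\theta-\kappa$ has total mass zero and is supported on $[-R,R]$. We claim that, for $f\in C^2(\mathbb R)$ and $0<\delta\le1$,

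$$\Big|\int f\,d\sigma\Big|\le\frac{cL(\delta)}\delta\,\|f\|_{(\delta)},\qquad\|f\|_{(\delta)}=\sup\big(|f|+\delta|f'|+\delta^2|f''|\big).\tag{8}$$

Fix a smooth function $0\le\omega\le1$ supported on $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Put

$$F(x+iy)=f(x)\,\omega\Big(\frac x{2R}\Big)\,\omega\Big(\frac y\delta\Big).$$

Its Laplacian satisfies $|\Delta F|\le c\delta^{-2}\|f\|_{(\delta)}$. Green's formula and (7) give

$$\Big|\sum_jF(z_j)-\int f\,d\kappa\Big|=\frac1{2\pi}\Big|\iint G\,\Delta F\,dx\,dy\Big|\le\frac{cL(\delta)}\delta\|f\|_{(\delta)} .$$

Moreover, $F(z_j)=f(\xi_j)$ unless $|\eta_j|>\delta/2$. By statement 2 with $\delta/4$ in place of $\delta$, there are at most $cL(\delta)/\delta$ such indices. This proves (8).

Now let $f$ have Lipschitz constant at most 1. Put

$$f_\delta(x)=\int_0^1f(x-\delta r)\,\phi(r)\,dr,$$

where $\phi$ is a fixed smooth probability density supported in $[0,1]$. In estimating $\int f_\delta\,d\sigma$ we may assume $|f|\le R+1$, after subtracting $f(0)$ and truncating. Then

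$$\|f_\delta\|_{(\delta)}\le c\quad\text{for }\tfrac12\le\delta\le1,\qquad\|f_\delta-f_{2\delta}\|_{(\delta)}\le c\delta\quad\text{for }\delta\le\tfrac12 .$$

Summing (8) over the scales $\delta,2\delta,4\delta,\dots$, we get

$$\Big|\int f_\delta\,d\sigma\Big|\le cL^2(\delta).\tag{9}$$

Let $F_1,F_2$ be the distribution functions of $\rho_\theta$ and $\kappa/m$, and put

$$E(x)=\int_0^1(F_1-F_2)(x+\delta r)\,\phi(r)\,dr .$$

Integration by parts gives $\int f_\delta\,d\sigma=-m\int f'E\,dx$. Hence (9) implies $\int|E|\,dx\le cL^2(\delta)/m$. By monotonicity,

$$F_1(x)-F_2(x+\delta)\le E(x),\qquad F_2(x)-F_1(x+\delta)\le-E(x).$$

Fubini's theorem now gives

$$D_\delta(\rho_\theta,\kappa/m)=\int\Big[\big(F_1(x)-F_2(x+\delta)\big)_++\big(F_2(x)-F_1(x+\delta)\big)_+\Big]dx\le\int|E|\,dx .$$

Finally, $W_1(\kappa/m,\mu)\le2/m$, and statement 3 follows from (1). □

## Covariance Matrices of Small Order with Given Spectral Functions

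**THEOREM 3.** *Let $0\le\Sigma_1,\Sigma_2\le I$ be of any order $n$. For each $m\ge1$ there exist real symmetric matrices $0\le B_1,B_2\le I$ of order $m$ such that, simultaneously for all $\theta$:*

$1^o$ $D_\delta\big(B(\theta),\Sigma(\theta)\big)\le cL^2(\delta)/m$ *for all* $0<\delta\le1$;

$2^o$ $W_p\big(B(\theta),\Sigma(\theta)\big)\le c_p\,m^{-1/p}$ *for all* $1<p<\infty$;

$3^o$ $W_1\big(B(\theta),\Sigma(\theta)\big)\le c\ln^2(em)/m$, *and* $|\varphi_B(x)-\varphi_\Sigma(x)|\le c|x|\ln^2(em)/m$ *for* $x_1,x_2\ge0$.

*Conversely:*

$4^o$ *for each $m$ there is a pair $0\le\Sigma_1,\Sigma_2\le I$ such that every symmetric pair of order $m$ satisfies*

$$D_\delta\big(B(0),\Sigma(0)\big)\ge\frac{1-2\delta}{2m},\qquad W_p\big(B(0),\Sigma(0)\big)\ge\tfrac12\,m^{-1/p},\quad1\le p<\infty .$$

*Proof.* Take the form $q$ from Theorem 2 and the corresponding pair $A_1,A_2$ from Theorem 1. By (2) and statements 1 and 2 of Theorem 2, for $1<p\le2$,

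$$\max_\theta b_p^p(\theta)\le c(p-1)\int_0^1\delta^{p-2}L(\delta)\,d\delta+c\le\frac c{p-1}.\tag{10}$$

Fix $\theta_0$ and $0<\delta\le1$. Write $L=L(\delta)$ and choose

$$p=1+1/L,\qquad J=[\theta_0,\theta_0+\delta].$$

Then $K_p\le cL$, $L^{p-1}\le2$ and $\delta^{1-p}\le e$. By (10) and statement 3 of Theorem 1, there is a point $\theta\in J$ with

$$d_p^p(\theta)\le(cL)^p\,cL\le cL^2 .$$

Since $(r-\delta)_+\le\delta^{1-p}r^p$, it follows that

$$D_\delta(A(\theta),\rho_\theta)\le cL^2/m .$$

Statement 3 of Theorem 2 gives the same bound for $D_\delta(\rho_\theta,\Sigma(\theta))$.

We now return from $\theta$ to $\theta_0$. The derivative of $A(\theta)$ is $A(\theta+\pi/2)$, and similarly for $\Sigma$. Therefore

$$\|A(\theta)-A(\theta_0)\|\le2R\delta,\qquad\|\Sigma(\theta)-\Sigma(\theta_0)\|\le2\delta .$$

By K1 and (1), we obtain $D_{(2R+4)\delta}(A(\theta_0),\Sigma(\theta_0))\le cL^2/m$. Replacing $\delta$ by $\delta/(2R+4)$ gives

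$$D_\delta\big(A(\theta),\Sigma(\theta)\big)\le cL^2(\delta)/m\qquad\text{for all }\theta\text{ and }0<\delta\le1.\tag{11}$$

Let $B_\nu$ be obtained from $A_\nu$ by moving each eigenvalue to the nearest point of $[0,1]$. The spectrum of $\Sigma_\nu$ lies in $[0,1]$, so (11) at $\theta=0$ and $\theta=\pi/2$ yields

$$\sum_j\big(|\ell_j(A_\nu-B_\nu)|-\delta\big)_+\le cL^2(\delta),\qquad\nu=1,2 .$$

Thus $A_\nu-B_\nu$ is the sum of a symmetric matrix of norm at most $\delta$ and a symmetric matrix of trace norm at most $cL^2(\delta)$. By K1,

$$D_{2\delta}\big(A(\theta),B(\theta)\big)\le cL^2(\delta)/m .$$

Combining this with (11) and replacing $\delta$ by $\delta/3$ proves statement 1. The matrices $B_\nu$ do not depend on $\theta$ or $\delta$.

All eigenvalues of $B(\theta)$ and $\Sigma(\theta)$ lie in $[-2,2]$. Hence (2) gives

$$W_p^p=p(p-1)\int_0^4\delta^{p-2}D_\delta\,d\delta\le c_p/m ,$$

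which is statement 2.

Next, $W_1\le\delta+D_\delta$, and the choice $\delta=1/m$ gives the first part of statement 3. The second part follows because $s\mapsto\ln(1+|x|s)$ has Lipschitz constant $|x|$ on $[0,\infty)$.

For statement 4, let $n=2m$ and let $\Sigma_1=\Sigma_2$ be an orthogonal projector of rank one. Its quantile function is 0 on one half of the interval $(1-1/m,1)$ and 1 on the other half. The quantile function of $B_1$ equals a constant $b$ on this interval. Therefore

$$2mD_\delta\ge|b|+|1-b|-2\delta\ge1-2\delta,\qquad2mW_p^p\ge|b|^p+|1-b|^p\ge2^{1-p}.\qquad\square$$

**Remark.** Statements 1–3 remain true for operators $0\le\Sigma_\nu\le1$ in a von Neumann algebra with a faithful normal tracial state $\tau$, which replaces $n^{-1}\mathrm{tr}$. Quantile functions are still Lipschitz in the operator norm, so only the properties of $v$ need checking.

Put $Z=1+w_1\Sigma_1+w_2\Sigma_2$. Then $v$ is the decreasing limit of $\frac12\tau\ln(\varepsilon+Z^*Z)$ as $\varepsilon\to0$. The Levi form of this function in a direction $V$ is

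$$\tfrac\varepsilon2\,\tau\big(V^*(\varepsilon+ZZ^*)^{-1}V(\varepsilon+Z^*Z)^{-1}\big).$$

It is non-negative, and it tends to zero locally uniformly where $Z$ is invertible. So $v$ has the properties used in Theorem 2.

## Limit Spectral Functions of Pooled Sample Covariance Matrices

Consider a sequence of pairs of centered normal populations of dimension $n\to\infty$, with covariance matrices $\Sigma_1,\Sigma_2$. Take independent samples of sizes $N_1$ and $N_2$. Put $N=N_1+N_2$ and $S=N^{-1}\sum\mathbf x\mathbf x^T$, where the sum runs over both samples. Assume that:

A. $0\le\Sigma_\nu\le I$, $\nu=1,2$.

B. $n/N_\nu\to\lambda_\nu\in(0,\infty)$, $\nu=1,2$.

C. $\varphi_\Sigma(x)\to\varphi(x)$ for all $x_1,x_2\ge0$.

Denote $\pi_\nu=\lim N_\nu/N$ and $\lambda=\lambda_\nu\pi_\nu$. By Vitali's theorem, $\varphi$ is analytic for $x_1,x_2>0$, and the derivatives of $\varphi_\Sigma$ converge locally uniformly there. It is known [1, Chapter III; 15] that for $t>0$ the quantity $n^{-1}\mathrm{tr}(I+tS)^{-1}$ converges in probability to

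$$h(t)=1-x_1\partial_1\varphi(x)-x_2\partial_2\varphi(x),$$

where $s_1,s_2>0$ solve

$$x_\nu=t\pi_\nu s_\nu,\qquad s_\nu^{-1}=1+t\lambda\,\partial_\nu\varphi(x),\qquad\nu=1,2.\tag{12}$$

Uniqueness of the solution is recalled in the proof below. We have $h(t)=\int(1+ts)^{-1}F(ds)$, where the limit spectrum $F$ has mean at most 1. Put $\Phi(t)=\int\ln(1+ts)\,F(ds)$.

Let $h_B$ and $\Phi_B$ be the same functions for populations made of independent blocks of $m$ variables, with covariance matrices $B_\nu\oplus\dots\oplus B_\nu$. For these populations, (12) involves only one polynomial of degree at most $m$.

**THEOREM 4.** *Let conditions A–C hold. For each $m$ there are real symmetric matrices $0\le B_1,B_2\le I$ of order $m$, depending only on $\varphi$ and $m$, such that for all $\lambda_1,\lambda_2$ and all $t>0$:*

$1^o$ $|\Phi(t)-\Phi_B(t)|\le ct\ln^2(em)/m$;

$2^o$ $|h(t)-h_B(t)|\le ct\ln^3(em)/m$.

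*Proof.* Apply Theorem 3 for each $n$, and take a limit point of the resulting pairs. We obtain

$$|\varphi(x)-\varphi_B(x)|\le\varepsilon|x|,\qquad\varepsilon=c\ln^2(em)/m,$$

and we may assume $\varepsilon\ge1/m$.

By the Cauchy–Binet formula, $\det(I+x_1\Sigma_1+x_2\Sigma_2)$ has non-negative coefficients. Hence $\varphi$ is convex in $(\ln x_1,\ln x_2)$. It follows that

$$\Lambda(t,s)=\varphi(t\pi_1s_1,t\pi_2s_2)+\sum_\nu\lambda_\nu^{-1}(s_\nu-1-\ln s_\nu)$$

is strictly convex and coercive in $(\ln s_1,\ln s_2)$. Its critical point equations are (12). So (12) has a unique solution, and this solution satisfies $s_\nu\le1$.

Differentiating the minimum in $t$ gives

$$t\,\frac d{dt}\min_s\Lambda=1-h(t)=t\Phi'(t).$$

Both $\min_s\Lambda$ and $\Phi$ vanish as $t\to0$. We recover the known variational formula

$$\Phi(t)=\min_{0<s_1,s_2\le1}\Lambda(t,s).$$

The same formula holds for $\Phi_B$, with $\varphi_B$ in place of $\varphi$. Since $|x|\le t$ throughout the range of the minimum, statement 1 follows.

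The function $\Psi(t)=(\Phi(t)-\Phi_B(t))/t$ is holomorphic for $\mathrm{Re}\,t>0$. It is bounded there by 2, because $|\ln(1+ts)|\le|t|s$. On the positive axis it is bounded by $\varepsilon$. The three lines theorem in the variable $\ln t$ gives

$$|\Psi(t)|\le2\varepsilon\,m^{2|\arg t|/\pi}.$$

Thus $|\Phi-\Phi_B|\le c\varepsilon t$ on the disc of radius $t/(2\ln(em))$ about any $t>0$. Cauchy's inequality and the relation $h_B-h=t(\Phi-\Phi_B)'$ give statement 2. □

**Example.** Suppose that the spectrum of some $\Sigma(\theta)$ splits into separate parts. By statement 1 of Theorem 3, at most $cL^2(\delta)/\delta$ eigenvalues of $B(\theta)$ lie farther than $2\delta$ from that spectrum. This number depends on neither $m$ nor $n$. One model thus respects the gaps of all weighted sums at once, up to a margin $2\delta$ and a bounded number of eigenvalues.

The matrices $B_1,B_2$ cannot in general be chosen to commute. Let $\Sigma_1,\Sigma_2$ be the orthogonal projectors onto two lines in the plane that meet at the angle $\pi/3$. The eigenvalues of $\Sigma_1+\Sigma_2$ are $1/2$ and $3/2$. If commuting $B_1,B_2$ have eigenvalue distributions concentrated near $\{0,1\}$, then that of $B_1+B_2$ is concentrated near $\{0,1,2\}$. The error of commuting models therefore stays bounded away from zero for all $m$.
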